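# Simplicial Depth: The Boundary Weights That Restore Maximality and Monotonicity under Angular Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The simplicial depth of a point is the fraction of the simplices spanned by the data that contain it. For finite samples one must decide how much a simplex counts when the point lies on its boundary. Liu counts it fully, and Burr, Rafalin and Souvaine count it one half. With either choice, the center of a centrally symmetric planar data set need not be deepest. We ask which weights work.

We prove that giving weight $2^{-j}$ to faces of codimension $j$ makes the depth maximal at the center, and nonincreasing along rays from it, for every angularly symmetric distribution or data set in $\mathbb{R}^d$. Among bounded affine invariant weights that are continuous on each open face, no other choice makes the center deepest for all centrally symmetric data sets (repeated points allowed). With the same weights, and degenerate simplices discarded, the depth is at most $2^{-d}$ at every point for every distribution. This extends the Wagner–Welzl inequality beyond continuous distributions. A variant keeps maximality and monotonicity under angular symmetry and is also invariant under a change of dimension.

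## 1 Introduction

A depth function orders the points of $\mathbb{R}^d$ from the center of a distribution outward. The theory of *simplicial depth* [6] was developed for distributions with a density, where a fixed point almost never lies on the boundary of a random simplex. In a finite sample, every data point lies on many such boundaries, and so does a center of symmetry. This paper determines how these boundaries should be counted.

A *data set* is a multiset $\mathcal S$ of $n\ge d+1$ points in $\mathbb{R}^d$. General position is not assumed. A tuple of $d+1$ points is *proper* if it is affinely independent, and *degenerate* otherwise. The *cells* of $\mathcal S$ are the regions left after removing the convex hulls of all sets of $d$ data points.

### 1.1 Desirable properties

Properties P1–P4 below are due to Liu [6] and to Zuo and Serfling [15]. Property P5 was proposed by Burr, Rafalin and Souvaine [2].

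- **P1. Affine invariance.** Depth is unchanged by invertible affine maps.
- **P2. Maximality.** A center of symmetry is a deepest point.
- **P3. Monotonicity.** Depth does not increase along any ray leaving the center.
- **P4. Vanishing at infinity.** Depth tends to $0$ as $\|x\|\to\infty$.
- **P5. Invariance under a change of dimension.** For data lying in a flat, the depths computed in the flat and in the whole space are proportional.

As in Liu's theorem, we consider P2 and P3 only for symmetric distributions. The law of $X$ is *centrally symmetric* about $\theta$ if $X-\theta$ and $\theta-X$ have the same law. It is *angularly symmetric* if their directions have the same law, the direction of $0$ being $0$. It is *halfspace symmetric* if every closed halfspace containing $\theta$ has probability at least $1/2$. Each condition implies the next. A data set is symmetric when its empirical distribution is.

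### 1.2 Background

**Definition 1. Simplicial depth (Liu [6]).** For independent observations $X_1,\dots,X_{d+1}$ from $F$,
$$SD_{Liu}(F;x)=P\big(x\in\operatorname{conv}\{X_1,\dots,X_{d+1}\}\big).$$
The sample version averages over the $\binom n{d+1}$ subsets of $d+1$ data points.

Liu proved P2 and P3 for absolutely continuous angularly symmetric distributions. The center then has depth $2^{-d}$, as in Wendel's theorem [14]. Wagner and Welzl [13] proved that the depth is at most $2^{-d}$ for every absolutely continuous distribution. Their inequality is a continuous form of McMullen's upper bound theorem [7], and Bárány [1] gave its counterpart for data and query point in general position. Recent work on the depth at a center of symmetry also assumes a density [9].

Less is known without continuity. At a center of central symmetry, open simplices give depth at most $2^{-d}$ and closed simplices give at least $2^{-d}$ [12, Proposition 2.1]. Zuo and Serfling [15] gave discrete counterexamples to P3 under central symmetry and to P2 under halfspace symmetry. Nagy [8] describes further failures for measures without a symmetric density.

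Burr, Rafalin and Souvaine [2] introduced a revised depth $SD_{BRS}$, the average of the open and closed counts, which gives weight $1/2$ to every boundary point. It repairs the Zuo–Serfling counterexamples to P3 and satisfies P5 between $\mathbb{R}^1$ and $\mathbb{R}^2$. They observed that it still overcounts data points, and suggested that a remedy should take the geometry of the remaining data into account.

### 1.3 Problems on the boundary

The revised depth can violate P2 even for centrally symmetric data in general position. Take the vertices of a regular hexagon centered at $0$, together with $\pm p$, where $p$ is very close to $0$ and on no diagonal. The origin is interior to 8 triangles and on the boundary of 24, so its revised count is $20$. The point $p$ is interior to 8 triangles of the hexagon and to 3 triangles with vertex $-p$, and it is a vertex of 21 triangles. Its revised count is $21.5$.

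This suggests a question that does not seem to have been asked: *which boundary weights, if any, give P2 and P3 for all symmetric data sets?* For angular symmetry, the answer is to halve the weight once for each lost dimension. No information about the remaining data is needed.

Section 2 gives the definition and a variant satisfying P5. Section 3 proves P2 and P3 for both. Section 4 shows that the weights are forced, within the class of rules defined there, and that in the plane no rule in this class works for halfspace symmetry. Section 5 proves the bound $2^{-d}$ for the first definition, with no assumption of symmetry or continuity.

## 2 Weighted Definition

Let $\Delta$ be a simplex of any dimension, with affinely independent vertices. Put $w(\Delta,x)=2^k$ if $x$ lies in the relative interior of a $k$-dimensional face of $\Delta$, possibly $\Delta$ itself. Put $w(\Delta,x)=0$ if $x\notin\Delta$.

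**Definition 2. Weighted simplicial depth.** A proper tuple with convex hull $\Delta$ gives $x$ the weight $2^{-d}w(\Delta,x)$, and a degenerate tuple gives it weight $0$. The depth $SD_W(F;x)$ is the expected weight given by $d+1$ independent observations from $F$. For a data set, $N(\mathcal S;x)$ is the total weight over all subsets of size $d+1$, and
$$SD_W(\mathcal S;x)=\binom n{d+1}^{-1}N(\mathcal S;x).$$

Thus a triangle in the plane counts $1$ in its interior, $1/2$ on an edge and $1/4$ at a vertex. In the example of Section 1.3, the count at $p$ drops to $16.25$ and the count at the origin remains $20$.

### 2.1 Properties of the weighted definition

**Proposition 1.** $SD_W$ satisfies P1 and P4. It equals $SD_{Liu}$ inside every cell, and everywhere if $F$ gives probability zero to every hyperplane. For data in general position, it ranks the data points as $SD_{Liu}$ does.

*Proof.* Faces are affine invariants, and $SD_W(F;x)\le P(\max_i\|X_i\|\ge\|x\|)$. The two depths differ only through tuples in which $x$ lies in the hull of $d$ of the points. This does not occur in a cell, and has probability zero when hyperplanes do. In general position, a data point lies on the boundary of exactly the $\binom{n-1}d$ simplices having it as a vertex, so all data points lose the same amount. $\square$

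A tuple that repeats a point is degenerate. Hence the empirical distribution $F_n$ of $\mathcal S$ satisfies
$$SD_W(F_n;x)=(d+1)!\,n^{-(d+1)}N(\mathcal S;x).\tag{1}$$

### 2.2 Invariance under a change of dimension

$SD_W$ vanishes for data lying in a hyperplane. To obtain P5, degenerate tuples must contribute.

**Definition 3. Leading simplex depth.** The *leading simplex* of a sequence of points is the convex hull of its longest affinely independent initial segment. If $\Delta$ is the leading simplex of $X_1,\dots,X_{d+1}$, put
$$SD_L(x)=2^{-d}\,E\,w(\Delta,x).$$
For a distribution the $X_i$ are independent. For a data set they are drawn without replacement.

$SD_L$ agrees with $SD_W$ inside every cell, and everywhere for data sets in general position.

**Proposition 2.** $SD_L$ satisfies P1, P4 and P5. If a distribution or data set lies in a $k$-flat, then on that flat the depth computed in $\mathbb{R}^d$ is $2^{k-d}$ times the depth computed in the flat.

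*Proof.* P1 and P4 follow as before. In a $k$-flat, the leading simplex is determined by the first $k+1$ observations. Only the normalizing factor depends on $d$. $\square$

## 3 Maximality and Monotonicity

Following Wendel [14], we fix the lines joining the observations to the center and average over the choice of sides. Here we do so at an arbitrary query point, and allow all degeneracies.

Call $(p^+,p^-)$ an *opposite pair* if both points are $0$, or if they lie on opposite open rays from $0$.

**Lemma 1.** Let $k$ opposite pairs $(p_i^+,p_i^-)$ span a linear space $L$ of dimension $k-1$, and let $K$ be the convex hull of their $2k$ points. For $\varepsilon\in\{+,-\}^k$, let $\Delta_\varepsilon$ be the leading simplex of $p^\varepsilon=(p_1^{\varepsilon_1},\dots,p_k^{\varepsilon_k})$. Let $\mathcal E$ be any set of sign vectors that includes every $\varepsilon$ for which $p^\varepsilon$ is affinely independent. For $x\in L$, the sum
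$$Z(x)=\sum_{\varepsilon\in\mathcal E}w(\Delta_\varepsilon,x)$$
equals $2^k$ in the relative interior of $K$, lies in $[0,2^k]$ on its relative boundary, and is $0$ outside $K$.

*Proof.* Write $p_i^+=y_i/a_i$ and $p_i^-=-y_i/b_i$ with $a_i,b_i>0$. For $t\in\mathbb{R}^k$ put
$$Y(t)=\sum_i t_iy_i,\qquad g(t)=\sum_i\max(a_it_i,\,-b_it_i).$$
Say that $t$ *fits* $\varepsilon$ if $\varepsilon_it_i\ge0$ for all $i$. Let $g_\varepsilon$ be the linear function that agrees with $g$ on such $t$. Then $g_\varepsilon\le g$ everywhere.

Substitute $\lambda_i=a_it_i$ when $\varepsilon_i=+$, and $\lambda_i=-b_it_i$ otherwise. This gives $Y(t)=\sum\lambda_ip_i^{\varepsilon_i}$ and $g_\varepsilon(t)=\sum\lambda_i$, and it preserves supports. Therefore:

- convex representations of $x$ by $p^\varepsilon$ correspond to the $t$ that fit $\varepsilon$ and satisfy $Y(t)=x$, $g(t)=1$;
- affine dependences of $p^\varepsilon$ correspond to the $t\neq0$ with $Y(t)=0$, $g_\varepsilon(t)=0$.

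The kernel of $Y$ is spanned by a single vector $\kappa$, so $\Lambda=Y^{-1}(x)$ is a line. Along it, $g$ is convex and tends to infinity in both directions. Let $\gamma$ be its minimum there. Since $K=Y(\{g\le1\})$, the three cases of the lemma are $\gamma<1$, $\gamma=1$ and $\gamma>1$.

Call $t\in\Lambda$ a *solution* if $g(t)=1$. If $x\in\Delta_\varepsilon$, its barycentric coordinates, padded with zeros, give a solution $t(\varepsilon)$. If this solution has $s$ nonzero coordinates, then $w(\Delta_\varepsilon,x)=2^{s-1}$, and the solution fits exactly $2^{k-s}$ sign vectors. So each solution accounts for at most $2^{k-1}$ in $Z(x)$, whatever its support.

If $\gamma>1$, there are no solutions.

If $\gamma<1$, there are exactly two. Suppose a solution $t$ fits $\varepsilon$. If $p^\varepsilon$ were affinely dependent, then $g_\varepsilon(\kappa)=0$, and $g\ge g_\varepsilon=1$ on all of $\Lambda$, a contradiction. So $p^\varepsilon$ is independent, $\varepsilon\in\mathcal E$, and $t(\varepsilon)=t$. Each solution therefore accounts for exactly $2^{k-1}$.

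If $\gamma=1$, the solutions form a point or a segment. Suppose $t$ is interior to such a segment. The summands of $g$ are convex and their sum is constant near $t$ along $\Lambda$, so each is affine there. Hence $\kappa_i=0$ whenever $t_i=0$, and $g_\varepsilon(\kappa)=0$ whenever $t$ fits $\varepsilon$. The points indexed by the support of $t$ are then affinely dependent, so $t$ is not of the form $t(\varepsilon)$. At most two solutions contribute. $\square$

**Theorem 1.** Let a distribution or data set in $\mathbb{R}^d$ be angularly symmetric about $\theta$. For every $u\ne0$, both $SD_W(\theta+ru)$ and $SD_L(\theta+ru)$ are nonincreasing in $r\in[0,\infty)$. In particular, $\theta$ is a deepest point for both.

*Proof.* Take $\theta=0$. In Lemma 1 the origin is in the relative interior of the convex set $K$. So $Z$ is nonincreasing along every ray from $0$ in $L$.

First consider a distribution $F$. Draw $p^+$ from $F$. If $p^+=0$, put $p^-=0$. Otherwise draw $p^-$ from the conditional law of $F$ on the opposite ray. By angular symmetry, $p^-$ also has law $F$. We may therefore generate the observations as $X_i=p_i^{\varepsilon_i}$, with independent pairs and independent fair signs.

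For $SD_W$, condition on the $d+1$ pairs. If they do not span $\mathbb{R}^d$, every choice of signs is degenerate. If they do, the conditional expected weight is $2^{-d}2^{-(d+1)}Z(x)$, where $\mathcal E$ consists of the proper choices. This proves the claim for $SD_W$, and (1) extends it to data sets.

For $SD_L$, fix $u$. Let $k$ be the first index at which $u$ and the first $k$ pairs span a space $L$ of dimension $k-1$. This index depends only on those pairs, and $k\le d+1$.

For $x\in\mathbb{R}u$, the observations after $X_k$ do not affect $w(\Delta,x)$. This is clear if $X_1,\dots,X_k$ are affinely dependent. If they are independent, their affine hull is $L$, which contains $x$, and their simplex is the face $\Delta\cap L$.

Condition on $k$ and the first $k$ pairs. If these pairs span $L$, Lemma 1 applies with all sign vectors. If they do not, then $u$ is outside their span. The weight of $ru$ is then zero for $r>0$ and nonnegative for $r=0$. In both cases the conditional expectation is nonincreasing in $r$.

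It remains to treat $SD_L$ for a data set. Split the nonzero data points into opposite pairs. Treat each data point at $0$ as a pair $(0,0)$ of its own, with a dummy fair sign. Define $k$ as before, and condition on the sequence of pairs to which the first $k$ draws belong. The sign vector is now uniform on the set $\mathcal E$ of choices that do not draw a data point twice. Every excluded choice is affinely dependent, so Lemma 1 again applies when the pairs span $L$. The other case is unchanged. $\square$

If $F$ is centrally symmetric about $0$, we can take $p^-=-p^+$. The proof then gives
$$2^{-d}\,P\big(x\in\operatorname{int}\operatorname{conv}\{\pm X_1,\dots,\pm X_{d+1}\}\big)\le SD_W(F;x)\le2^{-d}.\tag{2}$$

## 4 Uniqueness of the Weights

An affine invariant weight that depends only on $x$ and a proper simplex is a function of the barycentric coordinates of $x$.

**Definition 4. Weighting rule.** Let $\omega$ be a bounded symmetric function on the standard $d$-simplex, equal to $1$ in its interior and continuous on the relative interior of each face. A proper tuple gives $x$ the weight $\omega(\lambda)$ if it contains $x$ with barycentric coordinates $\lambda$, and weight $0$ if it does not contain $x$. Degenerate tuples may give arbitrary uniformly bounded weights. The sample depth is the average weight over all subsets of size $d+1$.

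Liu's depth, the open simplex depth, $SD_{BRS}$, $SD_W$ and $SD_L$ all arise from weighting rules.

**Theorem 2.** If a weighting rule satisfies P2 for every centrally symmetric data set in $\mathbb{R}^d$, then $\omega=2^{k-d}$ on the relative interior of every $k$-dimensional face.

*Proof.* Let $M$ bound the absolute values of the weights. For a distribution $F$, let $\delta(F)$ be the probability that $d+1$ independent observations are degenerate. Let $D(F;x)$ be their expected weight, with degenerate tuples counted as zero. If $F$ is centrally symmetric about $0$, then
$$D(F;x)\le D(F;0)+2M\delta(F).\tag{3}$$
To see this, apply P2 to $\{\pm X_1,\dots,\pm X_n\}$, with the $X_i$ independent from $F$. All but a fraction $O(1/n)$ of the subsets use distinct indices and are distributed as independent observations. Take expectations and let $n\to\infty$.

Fix $0\le k<d$, a $k$-dimensional subspace $U$, and a unit vector $v\perp U$. Let $H$ be a distribution with a density on $U$, centrally symmetric about $0$. For $k=0$ it is the point mass at $0$. For independent $Y_0,\dots,Y_k$ from $H$, let $\lambda$ be the barycentric coordinates of $0$, and put
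$$m(H)=E\Big[\big(\omega(\lambda,0,\dots,0)-2^{k-d}\big)\,I_{(0\in\operatorname{conv}\{Y_0,\dots,Y_k\})}\Big].$$
We first show that $m(H)=0$.

Define a centrally symmetric distribution $F_{a,t}$ as follows. With probability $1-a$, draw a standard Gaussian point of $\mathbb{R}^d$. With probability $a$, draw a *special* point $Y\pm tv$, with $Y$ from $H$ and a fair sign. Tuples with more than $k+1$ special points have probability $O(a^{k+2})$, uniformly in $t$. The others are almost surely proper, because their special points project to affinely independent points of $U$.

Consider one of these other tuples and a fixed point $x\in\mathbb{R}v$. Almost surely, $x$ can lie on the boundary of the simplex only if it lies in the hull of the special points. Projecting to $U$ shows that there must then be exactly $k+1$ of them, and that $x=(\sum_i\pm\lambda_i)tv$. For $k\ge1$, the vector $\lambda$ has a density on the hyperplane $\sum\lambda_i=1$, so a sum with mixed signs takes any given value with probability zero. Thus, up to a null event, all the special points must lie in $x+U$.

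Put $\beta=\binom{d+1}{k+1}a^{k+1}m(H)$. For $t>0$, and up to errors $O(a^{k+2})$ uniform in $t$, the difference $D-SD_W$ therefore has the following values.

| | at $0$ | at $tv$ |
|---|---|---|
| $F_{a,0}$ | $\beta$ | $0$ |
| $F_{a,t}$ | $0$ | $2^{-k-1}\beta$ |

For a proper tuple, $0$ is interior to $\operatorname{conv}\{\pm X_i\}$. This persists under small changes of the tuple and the query point. By (2) and Fatou's lemma, as $t\to0$, all limit points of the four values of $SD_W$ lie within $O(a^{k+2})$ of $2^{-d}$.

Applying (3) to the first row now gives $\beta\ge-O(a^{k+2})$. Applying it to the second gives $\beta\le O(a^{k+2})$. Letting $a\to0$ yields $m(H)=0$. For $k=0$ this is the assertion of the theorem.

For $k\ge1$, fix positive $\lambda_0^*,\dots,\lambda_k^*$ with sum $1$. Choose affinely independent $p_0,\dots,p_k\in U$ with $\sum\lambda_i^*p_i=0$. Let $H_i$ be uniform on the two balls in $U$ of radius $\eta$ about $\pm p_i$. Then $m(\sum b_iH_i)$ is a homogeneous polynomial in $b$ that vanishes on all probability vectors. So its coefficient of $b_0b_1\cdots b_k$ is zero.

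That coefficient is $(k+1)!$ times the expectation defining $m$, with $Y_i$ drawn from $H_i$. For small $\eta$, these points contain $0$ in their hull exactly when all are near the $p_i$ or all are near the $-p_i$. This event has probability $2^{-k}$, and on it $\lambda\to\lambda^*$ uniformly as $\eta\to0$. Continuity gives $\omega(\lambda^*,0,\dots,0)=2^{k-d}$. $\square$

**Corollary 1.** In the plane, no weighting rule satisfies P2 for all halfspace symmetric data sets.

*Proof.* By Theorem 2, such a rule gives vertices weight $1/4$. The vertices of a triangle and an interior point $\theta$ form a data set that is halfspace symmetric about $\theta$ and has no degenerate triple. The count is $1+3/4$ at $\theta$, and $2$ in each adjacent cell. $\square$

## 5 An Upper Bound on Depth

**Theorem 3.** For every data set $\mathcal S$ of $n$ points in $\mathbb{R}^d$, every distribution $F$ on $\mathbb{R}^d$, and every $x$,
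$$N(\mathcal S;x)\le\frac{n^{d+1}}{2^d\,(d+1)!}\qquad\text{and}\qquad SD_W(F;x)\le2^{-d}.$$

The second bound is attained at the center of a Gaussian distribution. It fails if the weight of the $k$-faces is raised to any larger constant, as the entry $\beta$ in the table above shows.

Smoothing $F$ and applying the Wagner–Welzl inequality gives the bound for open simplices. It does not give Theorem 3, because the weight that smoothing assigns to a face depends on the shape of the simplex and can be far below $2^{k-d}$. Instead, we bound one sum over flats from above (Lemma 2) and from below (Lemma 3).

### 5.1 Flats and feasible bases

Let $G$ be a finite family of nonzero vectors spanning a Euclidean space $V$. We assume that $G$ is *doubled*, meaning that it consists of two copies of a family $G'$. Bases are always subfamilies, with copies distinguished, and $b(G)$ is the number of bases of $V$. A *flat* $\Phi$ is the linear span of a subfamily.

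Write $y_\Phi$ for the orthogonal projection of $y\in V$ to $\Phi$. Call $y$ *generic* if

- $y_\Phi$ has no zero coordinate in any basis of any flat $\Phi$, and
- the distances $\delta_\Phi=\|y-y_\Phi\|$ are distinct for distinct flats.

Almost every $y$ is generic. Fix such a $y$. For $v\in G\setminus\Phi$, the first condition applied to $\Phi+\mathbb{R}v$ gives $\langle v,y-y_\Phi\rangle\ne0$. Call $v$ a *violator* of $\Phi$ if this product is positive. Call a basis of $\Phi$ *feasible* if $y_\Phi$ has positive coordinates in it. The empty basis of $\{0\}$ is feasible.

Let $a_\Phi$ be the number of feasible bases of $\Phi$, and $c_\Phi$ the number of its violators. Let $o_\Phi=|G\setminus\Phi|$ and $m_\Phi=\dim V-\dim\Phi$. Define
$$T(G,y)=\sum_\Phi a_\Phi\binom{o_\Phi/2-c_\Phi}{m_\Phi},$$
with the convention that $\binom sm=0$ whenever $s<m$. We use two standard facts.

**Nearest points.** For every subfamily $R\subseteq G$ there is exactly one flat $\Phi$ such that $y_\Phi\in\operatorname{cone}(R\cap\Phi)$ and $R$ contains no violator of $\Phi$. For this flat, $\operatorname{dist}(y,\operatorname{cone}R)=\delta_\Phi$.

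Indeed, the point of $\operatorname{cone}R$ nearest to $y$ is a positive combination of an independent subfamily, whose span has these properties. Conversely, the properties make $y_\Phi$ the nearest point, and the distance determines $\Phi$.

**Optimal bases.** Give the members of $G$ generic positive costs. For a feasible basis $A$ of $\Phi$, say that $v\in G\cap\Phi$ *improves* $A$ if $v$ costs less than its linear expansion in $A$. Let $\ell(A)$ be the number of such $v$.

If $y_\Phi\in\operatorname{cone}(R\cap\Phi)$, then $y_\Phi$ has a unique cheapest nonnegative representation by $R\cap\Phi$. It is supported on a feasible basis of $\Phi$, since $y$ is generic. By the optimality criterion for a nondegenerate linear program, this basis is $A$ exactly when $A\subseteq R$ and no member of $R$ improves $A$.

### 5.2 Bounding the sum from above

The next argument adapts the reversal step in McMullen's proof [7], in the random sampling form used by Clarkson [3] and by Wagner and Welzl [13].

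**Lemma 2.** Suppose that $G$ lies in an affine hyperplane missing $0$. With $n=|G|$ and $e=\dim V$,
$$T(G,y)\le2\binom{n/2+e}{e}.$$

*Proof.* Form $R$ by omitting each member of $G$ independently with probability $q$. The two facts above give
$$1=\sum_\Phi\sum_A(1-q)^{\dim\Phi}q^{c_\Phi+\ell(A)},$$
where $A$ runs over the feasible bases of $\Phi$. Divide by $(1-q)^{e+1}$ and compare coefficients of $q^{n/2}$:
$$\binom{n/2+e}{e}=\sum_\Phi\sum_A\binom{n/2-c_\Phi-\ell(A)+m_\Phi}{m_\Phi}.\tag{4}$$

For fixed $\Phi$, the polynomial
$$\sum_Aq^{\ell(A)}=(1-q)^{-\dim\Phi}\,P\big(y_\Phi\in\operatorname{cone}(R\cap\Phi)\big)$$
does not depend on the costs. Subtract all costs from a large constant. Since $G$ lies in an affine hyperplane missing $0$, the coefficients in every expansion of a member of $G$ sum to $1$. So $\ell(A)$ becomes $|G\cap\Phi|-\dim\Phi-\ell(A)$, and the distribution of $\ell$ is symmetric.

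Hence at least half of the feasible bases satisfy $\ell(A)\le|G\cap\Phi|/2$. Each of them contributes at least $\binom{o_\Phi/2-c_\Phi}{m_\Phi}$ to (4). $\square$

### 5.3 Bounding the sum from below

The following lemma handles the degeneracies. Its proof measures a space of interpolating polynomials, of the kind studied by Dyn and Ron [4], against a chain of ideals. The chain is an elementary form of Kirwan's stratification for a torus action [5]. Using half of the vectors was suggested by the half-zonotope construction of Špenko and Van den Bergh [11]. No result from these works is needed.

**Lemma 3.** For every doubled family $G$ and generic $y$, we have $\;2^{-\dim V}b(G)\le T(G,y)$.

*Proof.* Let $\mathcal P$ be the ring of real polynomials on $V$, and regard each $v\in G$ as the linear function $\langle v,\cdot\rangle$. For a flat $\Phi$ we have $\mathcal P=\mathcal P_\Phi\otimes\mathcal P_{\Phi^\perp}$. The *$\Phi$-degree* of a polynomial is its degree in the $m_\Phi$ variables of the second factor.

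*Step 1: a space of polynomials.* Choose generic constants $t_v$ for $v\in G'$. For each basis $B\subseteq G'$ of $V$, put
$$f_B=\prod_{v\in G'\setminus B}(v-t_v).$$
At the point where $v=t_v$ for all $v\in B$, the polynomial $f_B$ is nonzero and every other $f_{B'}$ vanishes. So the span $W$ of these polynomials has dimension $b(G')=2^{-\dim V}b(G)$.

Every basis has at least $m_\Phi$ members outside $\Phi$. Hence every element of $W$ has $\Phi$-degree at most $o_\Phi/2-m_\Phi$.

*Step 2: a chain of ideals.* For $R\subseteq G$ put $p_R=\prod_{v\in G\setminus R}v$. Let $J_\Phi$ be the ideal generated by the $p_R$ with $\operatorname{dist}(y,\operatorname{cone}R)\ge\delta_\Phi$. Define $J_\Phi^+$ in the same way with strict inequality.

Order the flats by increasing $\delta_\Phi$. Each $J_\Phi^+$ is then the ideal $J$ of the next flat, and the chain descends from $J_V=\mathcal P$ to $J_{\{0\}}^+=0$. It therefore suffices to prove
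$$\dim\frac{W\cap J_\Phi}{W\cap J_\Phi^+}\le a_\Phi\binom{o_\Phi/2-c_\Phi}{m_\Phi}\tag{5}$$
for each $\Phi$, and to sum.

*Step 3: an ideal inside the flat.* Fix $\Phi$. For $R\subseteq G\cap\Phi$ put $r_R=\prod_{v\in(G\cap\Phi)\setminus R}v$. Let $I\subseteq\mathcal P_\Phi$ be generated by the $r_R$ with $y_\Phi\notin\operatorname{cone}R$. We claim that
$$\dim\mathcal P_\Phi/I\le a_\Phi.$$

List the feasible bases as $A_1,\dots,A_a$, in increasing order of the cost at which they represent $y_\Phi$. Let $I_j$ be generated by the $r_R$ for which the optimal cost over $R$ is at least that of $A_j$, counting infeasible $R$ as having infinite cost. Put $I_{a+1}=I$. Taking $R=G\cap\Phi$ shows that $I_1=\mathcal P_\Phi$.

Let $R_j$ consist of the members of $G\cap\Phi$ that do not improve $A_j$. Every $R$ with optimal basis $A_j$ lies in $R_j$, so $r_{R_j}$ generates $I_j/I_{j+1}$. Removing any $v\in A_j$ from $R_j$ strictly raises the optimal cost, so $v\,r_{R_j}\in I_{j+1}$. Since $A_j$ spans $\Phi$, the quotient $I_j/I_{j+1}$ has dimension at most one. The claim follows.

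*Step 4: three inclusions.* Let $\pi$ be the product of the violators of $\Phi$. Then
$$J_\Phi\subseteq\pi\mathcal P+J_\Phi^+,\qquad J_\Phi^+\subseteq I\mathcal P,\qquad\pi I\mathcal P\subseteq J_\Phi^+.\tag{6}$$

For the first, a family $R$ at distance exactly $\delta_\Phi$ contains no violator of $\Phi$, so $\pi$ divides $p_R$.

For the second, a family $R$ at greater distance has $y_\Phi\notin\operatorname{cone}(R\cap\Phi)$, and $r_{R\cap\Phi}$ divides $p_R$.

For the third, take a generator $r_R$ of $I$. Let $R'$ be $R$ together with all non-violators outside $\Phi$, so that $\pi r_R=p_{R'}$. The cone of $R'$ lies in the set $\{z:\langle z,y-y_\Phi\rangle\le0\}$, whose unique point nearest to $y$ is $y_\Phi$. The added vectors satisfy this inequality strictly, so they cannot occur in a nonnegative representation of $y_\Phi$. Thus $y_\Phi\notin\operatorname{cone}R'$, and the distance from $y$ to this cone exceeds $\delta_\Phi$.

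*Step 5: counting dimensions.* Use a bar for images in
$$\mathcal P/I\mathcal P=(\mathcal P_\Phi/I)\otimes\mathcal P_{\Phi^\perp}.$$
The part of $\pi$ of highest $\Phi$-degree is a nonzero element of $\mathcal P_{\Phi^\perp}$ of degree $c_\Phi$. Multiplication by $\bar\pi$ is therefore injective and raises $\Phi$-degree by exactly $c_\Phi$.

Let $f\in W\cap J_\Phi$. By (6), $f=\pi g+h$ with $h\in J_\Phi^+$, and $\bar f=\bar\pi\bar g$. If $\bar f=0$, then $\bar g=0$, and (6) gives $f\in J_\Phi^+$. So the quotient in (5) has dimension at most that of the space of all such $\bar g$.

By Step 1, each $\bar g$ has $\Phi$-degree at most $o_\Phi/2-m_\Phi-c_\Phi$. By Step 3, the elements satisfying this degree bound form a space of dimension at most $a_\Phi\binom{o_\Phi/2-c_\Phi}{m_\Phi}$. This proves (5). $\square$

### 5.4 Proof of Theorem 3

We may assume that $\mathcal S$ affinely spans $\mathbb{R}^d$, since otherwise $N=0$. Suppose first that $\mathcal S$ is doubled. Let $G$ consist of the vectors $(X,1)\in\mathbb{R}^{d+1}$ for $X\in\mathcal S$, and put $\hat x=(x,1)$.

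Call an independent subfamily $C\subseteq G$ a *carrier* if $\hat x$ is a combination of $C$ with all coefficients positive. Each proper simplex containing $x$ includes exactly one carrier, namely the vertex set of the face that has $x$ in its relative interior.

Let $G_C$ consist of the projections to $C^\perp$ of the members of $G$ outside $\operatorname{span}C$. This is a doubled family spanning a space of dimension $e_C=d+1-|C|$. Its bases correspond to the proper simplices with carrier $C$, each of which has weight $2^{-e_C}$. Hence
$$N(\mathcal S;x)=\sum_C2^{-e_C}\,b(G_C).$$

Choose $y$ very close to $\hat x$ and generic for $G$, such that its projection $y^C$ to $C^\perp$ is generic for $G_C$ for every carrier $C$. The flats of $G_C$ are the spaces $\Phi\cap C^\perp$, where $\Phi$ is a flat of $G$ containing $C$. Corresponding flats have the same codimension, the same members outside them, and the same normal vector $y-y_\Phi$. So they have the same values of $m$, $o$ and $c$.

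Let $A$ be a feasible basis of $\Phi\cap C^\perp$. Together with $C$, it gives a basis of $\Phi$. In this basis the coordinates of $y_\Phi$ on $A$ are positive by assumption. Those on $C$ are positive because $y_\Phi$ is close to $\hat x$. So $C\cup A$ is feasible for $\Phi$. It also determines $C$, as the support of $\hat x$. Therefore
$$\sum_CT(G_C,y^C)\le T(G,y).$$
Applying Lemma 3 to each $G_C$, and then Lemma 2 to $G$, gives
$$N(\mathcal S;x)\le2\binom{n/2+d+1}{d+1}.$$

For an arbitrary data set, repeat each point $2j$ times. This multiplies $N$ by $(2j)^{d+1}$, so
$$N(\mathcal S;x)\le\lim_{j\to\infty}\frac{2}{(2j)^{d+1}}\binom{jn+d+1}{d+1}=\frac{n^{d+1}}{2^d(d+1)!}.$$

Finally, let $\mathcal S$ consist of $n$ independent observations from $F$. Then $E\,N(\mathcal S;x)=\binom n{d+1}SD_W(F;x)$. Letting $n\to\infty$ gives $SD_W(F;x)\le2^{-d}$. $\square$

Under Gale duality, carriers correspond to facets of a polytope, and carriers with fewer than $d+1$ points correspond to facets that are not simplices. Nevo, Pineda-Villavicencio, Ugon and Yost [10] give an exact upper bound theorem when at most one facet is not a simplex. Theorem 3 bounds a weighted facet count with no restriction on the faces, although we do not claim that it is exact for finite $n$.

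## 6 Open Problems

### 6.1 Upper bounds

Theorem 3 is proved for $SD_W$ only. We do not know whether $SD_L(F;x)\le2^{-d}$ for every distribution $F$. We also do not know whether $N(\mathcal S;x)$ can ever exceed its maximum over configurations of $n$ data points and a query point in general position.

### 6.2 Halfspace symmetry

Corollary 1 concerns sampling without replacement. Independent observations can draw an atom at the center more than once, and such tuples could be given extra weight. We do not know whether some choice of these weights gives P2 for all halfspace symmetric distributions.

## 7 Summary

Giving faces of codimension $j$ the weight $2^{-j}$ extends Liu's maximality and monotonicity theorem to all angularly symmetric distributions and data sets. Within the rules of Definition 4, maximality for centrally symmetric data already forces these weights. When degenerate tuples are discarded, the Wagner–Welzl bound $2^{-d}$ holds for every distribution. When they are replaced by their leading simplices, the depth satisfies P1, P4 and P5 always, and P2 and P3 under angular symmetry.
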